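# The Onset and Extent of Crowding in Euclidean Distance Matrix Optimization with Ordinal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Too many ordinal constraints can force a Euclidean distance matrix of embedding dimension $r$ to vanish. We ask what happens before that: how many distinct points can a feasible solution have? Suppose that about $\theta nr\ln r$ random pairs among $n$ points are ranked by noisy dissimilarities, where $r$ is fixed and large and $n\to\infty$. If $\theta<1/2$, all points can be kept distinct. If $1/2\le\theta\le1$, the largest possible fraction of distinct points is $1/\theta-1$, up to an error that vanishes as $r$ grows. If $\theta>1$, almost all points must coincide. These are cases of one sharp law: feasible points gather on a bounded number of spheres whose mean dimension is at most $\max\{0,1/\theta-1\}$. As a consequence, the unit distance dimension of the sparse random graph $G(n,d/n)$ is asymptotic to $d/\ln d$, twice its chromatic number.

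## 1 Introduction

A symmetric matrix $D$ is a Euclidean distance matrix (EDM) of embedding dimension at most $r$ if $D_{uv}=\|x_u-x_v\|^2$ for some $x_1,\dots,x_n\in\mathbb R^r$. In nonmetric multidimensional scaling, the order of the measurements is trusted more than their values. This leads to EDM optimization with ordinal constraints (EDMOC),
$$
\begin{array}{ll}\min & f(D)\\ \text{s.t.} & D\text{ is an EDM of embedding dimension at most } r,\\ & D_{e_1}\ge D_{e_2}\ge\dots\ge D_{e_m},\end{array}\tag{1}
$$
where $e_1,\dots,e_m$ are distinct pairs of indices. This paper concerns the feasible set of (1). We first review three related lines of work.

Lu, Zhang and Li [10] studied (1) with all pairs ranked. They proved that a nontrivial solution exists when $r\ge n-2$, and pointed out that in lower dimensions only $D=0$ may remain. They used this to explain the *crowding phenomenon* observed by Li and Qi [9], and asked how to choose constraints so that a nonzero solution survives.

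More is known about strict inequalities. Every full ranking is strictly realizable in $\mathbb R^{n-2}$ [1], and almost every one needs dimension of order $n$ [4]. Maldonado et al. [12] recently showed that the largest graphs all of whose edge orders are strictly realizable in $\mathbb R^r$ have $rn+o(n)$ edges. The impossibility results count sign patterns. They do not apply to (1), where a single configuration with ties satisfies many rankings.

At the other extreme, all ranked distances may be equal. The *dimension* $\dim G$ of a graph is the least $r$ such that its vertices can be placed at distinct points of $\mathbb R^r$ with all edges of unit length [5]. Lenz's construction gives $\dim G\le2\chi(G)$, where $\chi$ is the chromatic number. Random graphs in fixed dimension were considered in [13]. Building on [7], Alon et al. [2, Theorem 4.2] determined $\dim G(n,p)$ up to a constant factor for $n^{-0.99}\le p\le1-n^{-1}$. Their lower bound comes from the minrank of the complement of $G$. That parameter never exceeds $\chi(G)$, because it does not require the points to be distinct.

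Distinctness matters for (1) as well. If the graph of ranked pairs is $(r+1)$-colourable, we can put its colour classes at the vertices of a regular simplex. This solution is feasible and nonzero, but it has only $r+1$ distinct points. We therefore ask: *as constraints are added, when does crowding become unavoidable, and how fast does it progress?*

**Our Contributions.** We answer this question for about $\theta nr\ln r$ random pairs, with $r$ fixed and large.

- Crowding begins at $\theta=1/2$ and is essentially complete at $\theta=1$. In between, the largest fraction of distinct points is asymptotically $1/\theta-1$.
- There is a transition at $\theta=1/(k+1)$ for every $k\ge1$. Beyond it, a positive fraction of the points must lie on one sphere or affine subspace of dimension less than $k$.
- For large fixed $d$, $\dim G(n,d/n)$ is asymptotic to $d/\ln d$. Thus Lenz's construction is asymptotically optimal, and the answer is twice what any minrank bound can give. We know of no earlier published lower bound of the right order in this range.

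Section 2 gives the model and the main results. Section 3 develops the estimates behind the key theorem, and Section 4 concludes. The key theorem is proved in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. A graph on $[n]$ is identified with its edge set. In $G(n,p)$, each pair is an edge independently with probability $p$. The abbreviation *whp* means with probability tending to $1$ as $n\to\infty$. Constants in $O(\cdot)$ may depend on all parameters except $n$.

## 2 Crowding in EDMOC

### 2.1 Statement of Crowding

Let $G\sim G(n,p)$ be the graph of measured pairs. Fix $b\ge0$, and give each pair $e$ the dissimilarity
$$\delta_e=a_e+\xi_e.$$
Here the $a_e\in[0,b]$ are arbitrary deterministic numbers, and the $\xi_e$ are standard normal variables, independent of each other and of $G$. List the edges of $G$ as $e_1,\dots,e_m$ in decreasing order of $\delta_e$. Taking $b=0$ gives a uniformly random ranking. The model also covers the distances of any bounded point set, measured with additive Gaussian noise of a fixed positive level.

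A configuration $X=(x_1,\dots,x_n)$ in $\mathbb R^r$ is *feasible* if its EDM satisfies the constraints of (1). It is a *unit configuration* of $G$ if every edge has length $1$. Points may coincide in both cases, and every unit configuration is feasible. Our scaling is
$$p=d/n,\qquad d=2\theta r\ln r,\tag{2}$$
so that $m=(1+o(1))\theta nr\ln r$ whp.

Let $\nu(X)$ be the number of distinct points of $X$. We also need a finer measure of crowding. For $q\ge1$, a *sphere of dimension $q$* will mean a round $q$-sphere or a $q$-dimensional affine subspace. A sphere of dimension $0$ will mean a single point.

**Definition 2.1.** For integers $k,K\ge1$, the *mean dimension* of $X$ is
$$\operatorname{md}_{k,K}(X)=\min_{\mathcal S}\ \frac1n\sum_{v=1}^n\min\big(\{k\}\cup\{\dim S: x_v\in S\in\mathcal S\}\big),$$
where $\mathcal S$ ranges over families of at most $K$ spheres.

Thus each point is charged the least dimension of a chosen sphere through it, capped at $k$. In particular, $\operatorname{md}_{1,K}(X)$ is the fraction of points outside the $K$ most populated locations, and
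$$\nu(X)\le K+n\operatorname{md}_{1,K}(X).\tag{3}$$
Our questions are the following.

- Q1: How large can $\nu(X)$ be for a feasible $X$?
- Q2: How large can the mean dimension of a feasible $X$ be?

### 2.2 Preliminary Properties of Feasible Configurations

We use three known facts.

**(F1)** [11] For each $\varepsilon>0$ and all sufficiently large fixed $d$, whp $\chi(G(n,d/n))$ lies within a factor $1\pm\varepsilon$ of $d/(2\ln d)$.

**(F2)** [6] For each $\varepsilon>0$ and all sufficiently large fixed $d$, whp $G(n,d/n)$ has a component with at least $(1-\varepsilon)n$ vertices.

**(F3)** [17] If $m\ge N$, then $m$ real polynomials of degree at most $2$ in $N$ variables have at most $(24m/N)^N$ sign patterns without zeros.

The first proposition is Lenz's construction (see [5]) with spheres of varying dimension.

**Proposition 2.2.** *Suppose that $\chi=\chi(G)\le r$, and let $k\ge1$. There is a unit configuration $X$ of $G$ in $\mathbb R^r$ such that, for every $K$,*
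$$\operatorname{md}_{k,K}(X)\ge\min\{k,r/\chi-1\}-k(k+1)K\chi/n.$$
*When $k=1$, it also satisfies $\nu(X)\ge n\min\{1,r/\chi-1\}$.*

*Proof.* Let the colour classes have sizes $n_1\ge\dots\ge n_\chi$. Choose integers $k\ge q_1\ge\dots\ge q_\chi\ge0$ with sum $\min\{k\chi,r-\chi\}$. Chebyshev's sum inequality gives
$$\frac1n\sum_jn_jq_j\ge\min\{k,r/\chi-1\}.$$
Take mutually orthogonal subspaces of $\mathbb R^r$ of dimensions $q_j+1$. Place class $j$ in the $j$th subspace, at distance $1/\sqrt2$ from the origin. If $q_j=0$, use a single point. Otherwise choose the points so that any $q_j+2$ or fewer are affinely independent.

Points of different classes are at distance $1$. A sphere of dimension less than $q_j$ lies in an affine subspace of dimension $q_j$, so it contains at most $k+1$ points of class $j$. Both bounds follow. ∎

Next we show that noise turns most ordinal constraints into equations. Given $\eta\in(0,1)$, define $\lambda$ by $\Pr(|\xi_e|>\lambda)=\eta$. Call an edge *central* if $-\lambda\le\delta_e\le b+\lambda$. Each pair is a central edge independently with probability at least $(1-\eta)p$. By thinning, the central edges contain a graph distributed as $G(n,(1-\eta)p)$.

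**Proposition 2.3.** *There is $C=C(\eta,b)$ such that, if $np\ge Cr$, then whp every feasible configuration gives all central edges the same length.*

*Proof.* We count sign patterns, as in [4, 12]. Put $N=nr+1$ and condition on $G$. Whp $m\ge CN/4$.

Suppose that a feasible $D$ has $D_e>D_{e'}$ for two central edges $e,e'$. Choose $\gamma$ between these values and different from all entries of $D$, and let $Y=\{f\in G:D_f>\gamma\}$. Feasibility implies
$$\delta_f>-\lambda\quad(f\in Y),\qquad \delta_f<b+\lambda\quad(f\in G\setminus Y).$$
For a fixed $Y$, this has probability at most $(1-c)^m$, where $c=\Pr(\xi_e>b+\lambda)>0$. By (F3), applied in the variables $(X,\gamma)$, there are at most $(24m/N)^N$ possible sets $Y$. This is at most $\exp(cm/2)$ when $C$ is large, and a union bound finishes the proof. ∎

### 2.3 Main Results

The key theorem says that Proposition 2.2 is asymptotically optimal for random graphs.

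**Theorem 2.4.** *Let $\theta,\varepsilon>0$ and $k\ge1$. For every sufficiently large $r$ there is $K_0$, independent of $n$, with the following property. Under (2), whp every unit configuration $X$ of $G$ in $\mathbb R^r$ satisfies*
$$\operatorname{md}_{k,K_0}(X)\le\frac1\theta-1+\varepsilon.$$
*In particular, if the right side is negative, whp no unit configuration exists.*

The proof is in the Appendix. We now answer Q1 and Q2.

**Theorem 2.5 (Crowding law).** *Let $\theta,\varepsilon>0$, $b\ge0$ and $k\ge1$. For every sufficiently large $r$ there is $K_0$ such that, under (2) and for each fixed $K\ge K_0$, the following hold whp. The maxima are over feasible configurations.*

1. $\big|\max_X\operatorname{md}_{k,K}(X)-\min\{k,(1/\theta-1)_+\}\big|\le\varepsilon.$
2. $\big|\max_X\nu(X)/n-\min\{1,(1/\theta-1)_+\}\big|\le\varepsilon.$
3. *If $\theta<1/2$, some feasible configuration has $n$ distinct points.*
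4. *If $\theta>1$, every feasible configuration has at least $(1-\varepsilon)n$ points at one location.*

*Proof.* By (F1), taking $r$ large makes $\chi(G)/r$ as close to $\theta$ as we wish, whp. For $\theta<1$, Proposition 2.2 therefore gives item 3 and the lower bounds in items 1 and 2. For $\theta\ge1$ these lower bounds are trivial.

For the upper bounds, choose $\eta$ so that $\theta'=(1-\eta)\theta$ satisfies $1/\theta'\le1/\theta+\varepsilon/4$, and so that $\theta'>1$ if $\theta>1$. The central edges contain a graph $G'\sim G(n,2\theta'r\ln r/n)$. For large $r$, Proposition 2.3 shows that whp every feasible $X$ gives all edges of $G'$ a common length.

If this length is positive, rescale $X$ and apply Theorem 2.4 to $G'$. We obtain $\operatorname{md}_{k,K}(X)\le1/\theta-1+\varepsilon/2$. When $\theta>1$, the same theorem excludes this case altogether.

If the length is zero, (F2) shows that at least $(1-\varepsilon/(2k))n$ points coincide. Hence $\operatorname{md}_{k,K}(X)\le\varepsilon/2$.

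Since $\operatorname{md}_{k,K}\le k$ always, items 1 and 4 follow. The upper bound in item 2 follows from the case $k=1$ and (3). ∎

**Remark.** If $\theta>1/(k+1)$, item 1 forces a positive fraction of the points onto one sphere of dimension less than $k$. If $\theta<1/(k+1)$, the construction in Proposition 2.2 has only $O(1)$ points on any such sphere. For example, concentration on a circle or line becomes unavoidable at $\theta=1/3$, before any two points are forced to coincide.

**Corollary 2.6.** *For each $\varepsilon\in(0,1)$ and all sufficiently large fixed $d$, whp*
$$(1-\varepsilon)\frac d{\ln d}\le\dim G(n,d/n)\le(1+\varepsilon)\frac d{\ln d}.$$

*Proof.* The upper bound follows from (F1) and Proposition 2.2 with $r=2\chi$. For the lower bound, let $r=\lfloor(1-\varepsilon)d/\ln d\rfloor$ and $\theta=1/(2-2\varepsilon)$. Then $d\ge2\theta r\ln r$, so Theorem 2.4 applies to a random subgraph. With $k=1$ and (3), it gives $\nu(X)\le K_0+(1-\varepsilon)n<n$ for every unit configuration in $\mathbb R^r$. ∎

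For completeness, we also locate the stage at which only $D=0$ remains. Here $r$ need not be large.

**Corollary 2.7.** *Fix $r\ge1$ and $b$, and let $np\to\infty$. Whp the feasible configurations are exactly those that are constant on each component of $G$. Thus whp $D=0$ is the only feasible matrix if and only if $G$ is connected.*

*Proof.* Use Proposition 2.3 with $\eta=1/2$. Theorem 2.4, applied with $\theta=2$ in a large fixed dimension containing $\mathbb R^r$, shows that whp the common length of the central edges must be zero.

Whp $\delta_{e_1}>b+\lambda$. Condition on $e_1$ and on such a value of $\delta_{e_1}$. The other pairs remain independent, and each is a central edge with probability at least $p/2$. By (F2) and symmetry, whp a path of central edges joins the ends of $e_1$. Then $D_{e_1}=0$ for every feasible $D$, so all ranked distances vanish. The converse is clear. ∎

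## 3 Unit Configurations of Random Graphs

We want to treat an arbitrary unit configuration as a colouring by subspaces, with adjacent vertices receiving orthogonal subspaces. There are two obstacles. An edge may have unit length although its two subspaces are not orthogonal. Also, there may be far too many subspaces for a direct union bound over colourings. Sections 3.2 and 3.3 treat these in turn. Throughout, $G\sim G(n,p)$ with $p=d/n$ and $d\ge1$ fixed.

### 3.1 Lifting and Two Counting Tools

Put $R=r+2$. The *lift* of $x\in\mathbb R^r$ is $\hat x=(1,x,\|x\|^2)\in\mathbb R^R$. From now on, orthogonality refers to the symmetric form
$$\langle(\alpha,x,\beta),(\alpha',x',\beta')\rangle=\alpha\alpha'-\alpha\beta'-\beta\alpha'+2x^Tx',$$
for which $\langle\hat x,\hat y\rangle=1-\|x-y\|^2$.

The form is positive definite on the hyperplane $\beta=0$. Hence $\dim(W\cap W^\perp)\le1$ for every subspace $W$. For $V\subseteq W$, computing the rank of the form on $V\times W$ in two ways gives
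$$\dim W-\dim(W\cap V^\perp)=\dim V-\dim(V\cap W^\perp)\ge\dim V-1.\tag{4}$$

Let $U$ be spanned by lifts, let $\ell=\dim U$, and put $S(U)=\{x:\hat x\in U\}$. If $\ell=1$, then $S(U)$ is a point. If $\ell\ge2$, it has at least two points and is defined by $R-\ell$ independent equations of the form $\alpha+y^Tx+\beta\|x\|^2=0$. We may arrange that at most one of them has $\beta\ne0$. So $S(U)$ is a pair of points when $\ell=2$, and a sphere of dimension $\ell-2$ when $\ell\ge3$.

The first tool is the zero-pattern argument of Rónyai, Babai and Ganapathy [15].

**Lemma 3.1.** *Let $(f_e)$ be finitely many polynomials of degree at most $a$ in at most $N$ variables. At most $(3+3at/N)^N$ distinct sets of the form $\{e:f_e(z)\ne0\}$ have size at most $t$.*

*Proof.* The bound increases with $N$ and $t$, so we may take both to be integers. For each such set $T$, choose a point $z_T$ realizing it, and put $g_T=\prod_{e\in T}f_e$. Then $g_T(z_{T'})\ne0$ exactly when $T\subseteq T'$. Ordering the sets by size makes this evaluation matrix triangular, so the $g_T$ are linearly independent. They lie in a space of dimension $\binom{at+N}{N}\le(3+3at/N)^N$. ∎

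The second tool is symmetrization [16]. For a constant $\Lambda>1$, draw $\Gamma\sim G(n,\Lambda p)$ and obtain $G$ by keeping each edge independently with probability $1/\Lambda$. Given $G$, the other pairs belong to $\Gamma$ independently with probability $(\Lambda-1)p/(1-p)$. Let $H$ be any set of pairs chosen as a function of $G$. By Chebyshev's inequality, whp
$$|\Gamma|\le\Lambda dn,\qquad |H\cap(\Gamma\setminus G)|=(\Lambda-1)p|H|+O(n^{2/3}).\tag{5}$$
We will then condition on $\Gamma$ and take a union bound over the possible *traces* $H\cap\Gamma$.

### 3.2 Tackling Accidental Edges

A *system* for $X$ is a family of disjoint nonempty classes $A_i\subseteq[n]$, together with the spaces $U_i=\operatorname{span}\{\hat x_v:v\in A_i\}$. It is *$\psi$-generic* if, for each $i$, every proper subspace of $U_i$ contains $\hat x_v$ for at most $\psi n$ indices $v\in A_i$. Deleting classes preserves this property.

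The next lemma uses an iteration of the kind found in strong regularity lemmas [3].

**Lemma 3.2.** *Given $R$, $\eta>0$ and a function $\psi:\mathbb N\to(0,1)$, there is $K_0$ with the following property. For every $X$ there are $K\le K_0$ and a $\psi(K)$-generic system with at most $K$ classes, which covers all but $2\eta n$ indices and has no $U_i$ of dimension $2$.*

*Proof.* We may assume $\psi(K)\le\eta/(2K)$. We maintain a partition of $[n]$ in which each class is assigned a subspace containing its lifts. Start with one class, assigned $\mathbb R^R$.

A round beginning with $K$ classes proceeds as follows. While one of these $K$ classes has more than $\psi(K)n$ indices whose lifts lie in a proper subspace of its assigned space, move those indices to a new class and assign it that subspace. The round creates at most $1/\psi(K)$ classes.

If more than $\eta n$ indices were moved, start another round. In that case the sum over all indices of the assigned dimension has fallen by more than $\eta n$, which can happen at most $R/\eta$ times. So the last round begins with $K\le K_0$ classes, where $K_0$ depends only on $R,\eta,\psi$.

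Discard the indices moved in the last round. Also discard each remaining class of size at most $2\psi(K)n$. At most $2\eta n$ indices are lost. Every surviving class spans its assigned space, since otherwise its size would be at most $\psi(K)n$. The system is therefore $\psi(K)$-generic. A class with $\dim U_i=2$ would have its lifts in two one-dimensional subspaces, so it would have been discarded. ∎

Call an edge $uv\in G$ *accidental* for a system if $u\in A_i$, $v\in A_j$ and $U_i\not\perp U_j$. We allow $i=j$.

**Lemma 3.3.** *For fixed $r,d,K$ there is $\psi(K)\in(0,1)$ such that whp the following holds. For every unit configuration of $G$, every $\psi(K)$-generic system with at most $K$ classes has at most $3N$ accidental edges, where*
$$N=n+\sum_i|A_i|\dim U_i.$$

*Proof.* Put $\Lambda=240d(K+1)$ and $\psi(K)=\psi=1/(4K^2\Lambda d)$. The *type* of a system consists of the sets $A_i$, the dimensions of the $U_i$, and the relation $U_i\not\perp U_j$. There are $O((K+1)^n)$ types. The type determines $N$ and the set $P$ of pairs joining nonorthogonal classes. Let $H\subseteq P$ consist of the pairs at unit distance. The accidental edges are exactly $H\cap G$.

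Suppose that $U_i\not\perp U_j$. At most $\psi n$ indices $u\in A_i$ have $\hat x_u\perp U_j$. For each other $u\in A_i$, at most $\psi n$ indices $v\in A_j$ have $\hat x_v\perp\hat x_u$. Hence $|H|\le2K^2\psi n^2$, and so $\Lambda p|H|\le n/2$.

If the conclusion fails for $G$, choose a violating system. By (5), except on an event of probability $o(1)$, we have $|\Gamma|\le\Lambda dn$ and the trace $T=H\cap\Gamma$ satisfies
$$|T\cap G|>3N,\qquad|T\setminus G|\le n\le N.\tag{6}$$

Now fix such a $\Gamma$ and a type. Write $\hat x_v=M_iz_v$ for $v\in A_i$, where the columns of $M_i$ form a basis of $U_i$. For large $n$, the $M_i$ and $z_v$ have at most $N$ entries in total. The trace is determined by which of the quartic polynomials $\langle M_iz_u,M_jz_v\rangle$, $uv\in P\cap\Gamma$, vanish. By Lemma 3.1, there are at most $(15\Lambda d)^N$ traces.

For each trace with more than $3N$ elements, fix $3N$ of them. Condition (6) requires at least $2N$ of these to be kept in $G$, which has probability at most $8^N\Lambda^{-2N}$. Each type thus contributes at most
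$$(120d/\Lambda)^N\le(2K+2)^{-n}.$$
The sum over types is $O(2^{-n})$. ∎

### 3.3 Tackling the Number of Colourings

Fix $h\ge1$ and $\kappa>0$. Consider subspaces $V_1,\dots,V_L$ of a space $W\subseteq\mathbb R^R$, with positive weights $\mu_i$ of sum at most $1$. We call this family *$(h,\kappa)$-dense* if every subspace $W'\subseteq W$ satisfies
$$\sum_j\mu_j\min\{h,\ \dim(V_j+W')-\dim W'\}\ge\kappa(\dim W-\dim W').\tag{7}$$
Write $i\sim j$ if $V_i\not\perp V_j$, and put
$$w_i=\sum_{j\sim i}\mu_j,\qquad s=\frac1\kappa\sum_i\mu_iw_i.\tag{8}$$
A *colouring* by the family is a choice of disjoint sets $A_i\subseteq[n]$ with $|A_i|=\mu_in$. Its *conflict set* $H$ consists of the pairs $uv$ with $u\in A_i$, $v\in A_j$ and $i\sim j$.

The following bound does not depend on $L$. Its proof adapts the random contraction method for counting quotients of matroids and polymatroids [8, 14].

**Lemma 3.4.** *Fix an $(h,\kappa)$-dense family, a graph $\Gamma$ on $[n]$, and $N\ge(4+2hs)n$. As the colouring varies, the number of distinct traces $H\cap\Gamma$ of size at most $t$ is at most*
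$$4^nR^{sn}(3+6t/N)^N.$$

*Proof.* Give each index $j$ an independent Poisson clock of rate $\mu_j$. Let $W_\tau$ be the sum of those $V_j$ whose clocks have rung by time $\tau$. Define
$$\tau_0=\frac{\ln R}\kappa,\qquad Q=W\cap W_{\tau_0}^\perp.$$

Fix $i$, and let $E_i$ be the event that no clock $j\sim i$ rings by time $\tau_0$. It has probability $R^{-w_i/\kappa}$ and implies $V_i\subseteq Q$. Conditioning on $E_i$ does not affect the other clocks. For $\tau\le\tau_0$, put $\zeta(\tau)=\mathbb E[\dim W-\dim W_\tau\mid E_i]$. The indices $j\sim i$ contribute at most $hw_i$ to (7), so
$$\zeta'(\tau)=-\mathbb E\Big[\sum_{j\not\sim i}\mu_j\big(\dim(V_j+W_\tau)-\dim W_\tau\big)\ \Big|\ E_i\Big]\le-\kappa\zeta(\tau)+hw_i.$$
Since $\zeta(0)\le R$, it follows that $\zeta(\tau_0)\le1+hw_i/\kappa$. By (4), $\mathbb E[\dim Q\mid E_i]\le2+hw_i/\kappa$. Markov's inequality now gives
$$\Pr\big(V_i\subseteq Q,\ \dim Q\le4+2hw_i/\kappa\big)\ge\tfrac12R^{-w_i/\kappa}.\tag{9}$$

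Choose $y_i\in V_i$ so that $\langle y_i,y_j\rangle\ne0$ exactly when $i\sim j$. A generic choice works, since each required condition is the nonvanishing of a nonzero polynomial. For $i=j$ this follows by polarization.

For each trace of size at most $t$, fix one colouring producing it. Draw independent copies $Q_1,\dots,Q_n$ of $Q$. Say that the trace is *caught* if $Q_v$ satisfies the event in (9) for every $i$ and every $v\in A_i$. By (8) and (9), each trace is caught with probability at least $2^{-n}R^{-sn}$.

On the other hand, fix the $Q_v$ and a set $A\subseteq[n]$. If some trace with $\bigcup_iA_i=A$ is caught, then $\prod_{v\in A}Q_v$ has dimension at most $N$. On this space consider the quadratic polynomials $\langle z_u,z_v\rangle$, for $uv\in\Gamma$ with $u,v\in A$. Every such caught trace is the set of polynomials that are nonzero at the point given by $z_v=y_i$ for $v\in A_i$. By Lemma 3.1, and summing over $A$, at most $2^n(3+6t/N)^N$ traces are caught. Comparing this with the expected number caught proves the lemma. ∎

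**Lemma 3.5.** *Let $\eta\in(0,1)$ and $h,B\ge1$, and let $R$ be sufficiently large in terms of these. Put $\kappa=2(1+\eta)(\ln R)/d$ and fix $K_0$. Whp, for every $(h,\kappa)$-dense family with $L\le K_0$ and $s\ge1/B$, every colouring satisfies $|H\cap G|>Bsn$.*

*Proof.* The number $s$ and the collection of conflict sets depend only on the *profile* $(L,\sim,\mu_1,\dots,\mu_L)$. Since the $\mu_in$ must be integers, there are $O(n^{K_0})$ profiles. Every conflict set has size $\frac12\kappa sn^2+O(n)$. Thus
$$p|H|=g+O(1),\qquad\text{where } g=(1+\eta)sn\ln R\ge n/B.$$

Take $\Lambda=12/\eta$ and assume $\ln R\ge2B$. If the conclusion fails, choose a violating colouring. By (5), except on an event of probability $o(1)$, its trace $T$ satisfies
$$(\Lambda-2)g\le|T|\le\Lambda g,\qquad|T\cap G|\le Bsn.$$

Fix $\Gamma$, a profile, and a trace whose size is in this range. Markov's inequality, applied to $\Lambda^{-|T\cap G|}$, gives
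$$
\begin{aligned}
\Pr(|T\cap G|\le Bsn\mid\Gamma)&\le\Lambda^{Bsn}(1-\Lambda^{-1}+\Lambda^{-2})^{|T|}\\
&\le\Lambda^{Bsn}\exp\big(-(1-3/\Lambda)g\big)\le\Lambda^{Bsn}R^{-(1+\eta/2)sn}.
\end{aligned}
$$
Apply Lemma 3.4 to any one dense family with this profile, taking $t=\Lambda g$ and $N=(4B+2h)sn$. The total contribution of the profile is at most
$$\Big[(4\Lambda)^B(3+2\Lambda\ln R)^{4B+2h}R^{-\eta/2}\Big]^{sn}.$$
For large $R$ the bracket is at most $1/2$. The sum over profiles is then $O(n^{K_0}2^{-n/B})$. ∎

## 4 Conclusions

We determined how a noisy ranking of random pairs crowds the feasible set of EDMOC. With $m$ ranked pairs, the largest mean dimension is asymptotically $(nr\ln r/m-1)_+$, up to the cap $k$. Points are forced to coincide from about $\frac12nr\ln r$ constraints onward, and almost all of them coincide beyond $nr\ln r$. The same argument determines the asymptotic dimension of sparse random graphs.

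The sharp results take $n\to\infty$ first and then $r$ large. They do not give the transition points for $r=2,3$, and they do not cover measurement graphs defined by a radio range. The constant $K_0$ also grows very fast with $r$. In particular, the proof does not decide whether $\dim G(n,1/2)$ is asymptotic to twice the chromatic number.

## Appendix A: Roadmap and Proof of Theorem 2.4

We split a unit configuration into generic classes. If its mean dimension is too large, intersecting the classes with a suitable subspace produces a dense family. This step plays the role of the passage to a principal submatrix in [7]. Lemma 3.5 then forces many edges of $G$ into the conflict set. All of them are accidental, which contradicts Lemma 3.3.

*Proof of Theorem 2.4.* Put $h=k+1$. Choose $\eta\in(0,1)$ with $2\eta/\theta+3h\eta\le\varepsilon$, and set
$$B=\frac{6h(h+1)}\eta,\qquad\kappa=\frac{2(1+\eta)\ln R}d.$$
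Take $r$ so large that $d\ge1$, Lemma 3.5 applies, and $\kappa R\le(1+2\eta)/\theta$. Take the function $\psi$ from Lemma 3.3, and then $K_0$ from Lemma 3.2. Whp $G$ satisfies the conclusion of Lemma 3.3 for every $K\le K_0$, and the conclusion of Lemma 3.5. Fix such a graph. Suppose that it has a unit configuration $X$ with
$$\operatorname{md}_{k,K_0}(X)>1/\theta-1+\varepsilon.$$

**Step 1: generic classes.** Take the system given by Lemma 3.2. Put $\mu_i=|A_i|/n$, $\ell_i=\dim U_i$, and
$$c_i=1+\min\{k,\dim S(U_i)\}=\begin{cases}1,&\ell_i=1,\\ \min\{h,\ell_i-1\},&\ell_i\ge3.\end{cases}$$
Using the spheres $S(U_i)$ in Definition 2.1 gives $1+\operatorname{md}_{k,K_0}(X)\le\sum_i\mu_ic_i+2h\eta$. Therefore
$$\sum_i\mu_ic_i\ge\kappa R+h\eta.\tag{10}$$

**Step 2: a dense family.** For a subspace $W\subseteq\mathbb R^R$, define
$$f_i(W)=\big(c_i-\ell_i+\dim(U_i\cap W)\big)_+,\qquad\Phi(W)=\sum_i\mu_if_i(W)-\kappa\dim W.$$
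The function $\Phi$ takes finitely many values, so we may choose $W$ to maximize it. Let $I=\{i:f_i(W)>0\}$, and put $V_i=U_i\cap W$ for $i\in I$. By (10), $\Phi(W)\ge\Phi(\mathbb R^R)\ge h\eta$. Since $f_i\le h$, we obtain
$$\sum_{i\in I}\mu_i\ge\eta.\tag{11}$$

For $W'\subseteq W$, maximality gives
$$\kappa(\dim W-\dim W')\le\sum_i\mu_i\big(f_i(W)-f_i(W')\big).$$
The terms with $i\notin I$ vanish. For $i\in I$, the difference $f_i(W)-f_i(W')$ is at most $h$, and also at most
$$\dim V_i-\dim(V_i\cap W')=\dim(V_i+W')-\dim W'.$$
Hence $(V_i,\mu_i)_{i\in I}$ is $(h,\kappa)$-dense in $W$. Define $w_i$ and $s$ for this family by (8).

**Step 3: conflicts control dimensions.** Fix $i\in I$, and let $\rho_i$ be the codimension in $W$ of $W'=W\cap V_i^\perp$. This subspace contains every $V_j$ with $j\not\sim i$. So (7) gives $hw_i\ge\kappa\rho_i$.

If $\ell_i=1$, then $f_i(W)>0$ forces $V_i=U_i$. This line is spanned by a lift $\hat x$ with $\langle\hat x,\hat x\rangle=1$, so $\rho_i=1$. If $\ell_i\ge3$, then $f_i(W)\ge1$ gives $\dim V_i\ge\ell_i-c_i+1$. By (4),
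$$\rho_i\ge\ell_i-c_i=\max\{1,\ell_i-h\}.$$
In both cases $\rho_i\ge\ell_i/(h+1)$, and so $\ell_i\le h(h+1)w_i/\kappa$. Summing and using (11), we get
$$\eta\le\sum_{i\in I}\mu_i\ell_i\le h(h+1)s.\tag{12}$$
In particular, $s\ge1/B$.

**Step 4: the contradiction.** The sets $(A_i)_{i\in I}$ form a colouring by the dense family. Let $H$ be its conflict set. If $V_i\not\perp V_j$, then $U_i\not\perp U_j$. Hence every edge of $H\cap G$ is accidental for the generic system $(A_i)_{i\in I}$. By Lemma 3.3 and (12),
$$|H\cap G|\le3n\Big(1+\sum_{i\in I}\mu_i\ell_i\Big)\le3\Big(\frac1\eta+1\Big)h(h+1)sn\le Bsn.$$
This contradicts Lemma 3.5. ∎
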